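# CRITICAL MOMENTS OF THE NOISE FOR THE ESTIMATION OF A QUADRATIC FUNCTIONAL FROM INDIRECT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Y=X+\varepsilon$, suppose that the characteristic function of $\varepsilon$ has exact order $|t|^{-\gamma}$ with $\gamma>1$, and that the density $f$ of $X$ has smoothness $s\in(1/2,\gamma+1/4)$. Kernel and Hermite projection estimators of $\int f^2$ then have quadratic risk $O(n^{-8s/(4s+4\gamma+1)})$. We determine how many moments of $\varepsilon$ are needed for this rate to be minimax. On Sobolev balls the critical order is $\gamma/(2s)$. On Sobolev-Hermite balls it is $\gamma$ when $s\le\gamma$, and the positive root $p$ of $2sp(2p-s-\gamma)=\gamma(s-p)$ when $s>\gamma$. Above the critical order the rate is minimax for every noise, with no condition on derivatives of the characteristic function. Below it we construct noises, and new estimators, for which the risk is smaller by a power of $n$.

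**Key words:** Deconvolution; Hermite basis; Minimax rate; Quadratic functional; Wiener's lemma.

## 1. Introduction

**Bibliographical context.** We observe
$$Y_k=X_k+\varepsilon_k,\qquad k=1,\dots,n,\tag{1}$$
where

- (H1) the $X_k$ are i.i.d. and their density $f$ is unknown,
- (H2) the $\varepsilon_k$ are i.i.d. and their density $g$ is known,
- (H3) the two sequences are independent.

The parameter of interest is $\theta(f)=\int_{\mathbb R}f^2$.

For direct observations, the optimal rates go back to Bickel and Ritov (1988); see also Laurent (1996). In Model (1), Butucea (2007) treats noises whose Fourier transform $g^*$ has order $|t|^{-\gamma}$, $\gamma>1$. On a Sobolev ball of smoothness $s<\gamma+1/4$, her kernel estimator has quadratic risk of order $n^{-8s/(4s+4\gamma+1)}$. Sacko (2024) reaches the same rate by projection on the Hermite basis, on the smaller Sobolev-Hermite balls.

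These upper bounds use only the order of $|g^*|$, but the known lower bounds use more. Butucea assumes that $g^*$ is $C^3$ and that $|(g^*)^{(k)}(t)|\lesssim|t|^{-\gamma-k}$ for $k=1,2$. Derivative conditions also appear in density deconvolution, from Fan (1991) to the weaker Condition 1 of Lounici and Nickl (2011). Sacko notes that his rate is known to be optimal under such a condition and on the classical Sobolev ball. This leaves open its optimality under his own assumptions.

Two related settings are understood. On the circle, Schluttenhofer and Johannes (2020) obtain minimax rates in terms of the Fourier coefficients of the noise. When $g^*$ has zeros, Belomestny and Goldenshluger (2021) find the moment conditions on the *signal* that keep density estimation from being slower than the standard rate. Our question concerns the tails of the *noise*, and rates faster than the standard one.

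**Contributions.** We find the critical order $p_c$ of the moment of $\varepsilon$ that makes the classical rate minimax. We do so for both families of balls and for all $1/2<s<\gamma+1/4$ (Theorem 3.4).

Above $p_c$, the lower bound holds for every noise. Its proof builds the alternatives by inverting the noise, through a quantitative form of Wiener's lemma. Below $p_c$, we show that a polynomial gain is possible. The estimators correct the usual U-statistic by a control variate whose mean is small because $f$ is a density, or because $f$ has light tails.

On Sobolev-Hermite balls we also find the best possible exponent on an interval below $p_c$ (Theorem 3.5). For one and the same noise, the two families of balls can then have different minimax exponents. This contrasts with the comparison made by Belomestny, Comte and Genon-Catalot (2019) for direct density estimation.

**Organization of paper.** Section 2 defines the function classes and the estimators. Section 3 states the results and Section 4 lists what remains open. The proofs are in Section 5, and standard inequalities are collected in the Appendix.

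## 2. Regularity spaces, methodology

### 2.1. Regularity spaces and noise

**2.1.1. Notation.** We write $\langle x\rangle=(1+x^2)^{1/2}$, $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$, $\star$ for convolution and $u^*(t)=\int e^{itx}u(x)dx$. The density of $Y_1$ is $q=f\star g$. A *cell* is an interval $[k,k+1)$ with $k\in\mathbb Z$, and $u^{\rm per}=\sum_{z\in\mathbb Z}u(\cdot+z)$.

For a symbol $\lambda$ with $\lambda(-t)=\overline{\lambda(t)}$, the real operator $\lambda(D)$ is defined by $(\lambda(D)u)^*=\lambda u^*$. Its convolution kernel is $\check\lambda$. Inside a product of operators, a function stands for multiplication by that function. We use the operator norm, the Hilbert-Schmidt norm and the Schatten norm $\|A\|_{(4)}=\|A^\top A\|_{HS}^{1/2}$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $g$ and on fixed parameters. They never depend on $n$, on $f$ or on the frequency $T$.

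**2.1.2. Regularity spaces.** Throughout the paper,
$$\gamma>1,\qquad 1/2<s<\gamma+1/4,\qquad L>0.$$
For $s\ge\gamma+1/4$ the classical rate is already the parametric one.

**Definition 2.1.** Let $(\varphi_k)_{k\ge0}$ be the Hermite basis. The Sobolev ball $W^s(L)$ and the Sobolev-Hermite ball $W_H^s(L)$ are the sets of probability densities satisfying, respectively,
$$\|\langle t\rangle^sf^*\|^2\le L,\qquad\qquad\sum_{k\ge0}k^s\langle f,\varphi_k\rangle^2\le L.$$

We use the equivalence (see Dziubański and Głowacki (2009))
$$\sum_{k\ge0}(1+k)^s\langle u,\varphi_k\rangle^2\asymp\|\langle t\rangle^su^*\|^2+\|\langle x\rangle^su\|^2.\tag{2}$$
On both balls, $\|\langle t\rangle^sf^*\|$, $\|f^*\|_1$ and $\|f\|_\infty$ are therefore bounded. On $W_H^s(L)$, so are $\|\langle x\rangle^sf\|$ and $\|f^{\rm per}\|_{\mathbb L^2[0,1]}$.

**2.1.3. Assumption on the noise.** The noise is ordinary smooth:
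$$|g^*(t)|\asymp\langle t\rangle^{-\gamma},\qquad t\in\mathbb R.\tag{3}$$
For $p>0$, let $\mathcal G(\gamma,p)$ be the set of densities satisfying (3) and $\int|x|^pg(x)dx<\infty$. The reference example is the symmetric Gamma density $g_0$, with $g_0^*(t)=\langle t\rangle^{-\gamma}$. For either ball $\mathcal F$, put
$$\mathcal R_n(\mathcal F,g)=\inf_{\hat\theta}\sup_{f\in\mathcal F}\mathbb E[(\hat\theta-\theta(f))^2],\qquad\mathfrak r_n(\sigma)=n^{-8\sigma/(4\sigma+4\gamma+1)}.$$

### 2.2. Methodology

Let $J_1=[-2,2]$, and $J_T=\{T<|t|\le2T\}$ for $T=2,4,8,\dots$. With $A_T=(\mathbf 1_{J_T}/g^*)(D)$, we have
$$\theta(f)=\sum_T\|A_Tq\|^2,\qquad\|A_Tq\|\lesssim T^{-s}.$$
The operators that we apply to the data are finite sums of terms $M\lambda(D)$, where $M$ is bounded on $\mathbb L^2$ and $\lambda$ is bounded with compact support. They send Dirac masses into $\mathbb L^2$. For two such operators,
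$$U(A,B)=\frac1{n(n-1)}\sum_{k\ne l}\langle A\delta_{Y_k},B\delta_{Y_l}\rangle$$
is unbiased for $\langle Aq,Bq\rangle$. On the band $J_T$ we use
$$\hat\theta_T(B)=2U(A_T,B)-U(B,B),\qquad\mathbb E[\hat\theta_T(B)]=\|A_Tq\|^2-\|(A_T-B)q\|^2.\tag{4}$$
This has the form of the bias correction of Bickel and Ritov (1988). The choice $B=A_T$ gives the classical estimator. We look for a less noisy $B$ that nearly agrees with $A_T$ on the possible densities $q$.

## 3. Rates of convergence

### 3.1. Risk bounds

**Lemma 3.1.** *The standard deviation of $U(A,B)$ is at most a constant times*
$$n^{-1/2}\big(\|A\sqrt q\|_{op}\|Bq\|+\|B\sqrt q\|_{op}\|Aq\|\big)+n^{-1}\|A\sqrt q\|_{(4)}\|B\sqrt q\|_{(4)}.$$

**Proposition 3.2.** *Let $g$ satisfy (3) and let $\mathcal F$ be either ball.*

(i) *We have $\mathcal R_n(\mathcal F,g)\lesssim\mathfrak r_n(s)$.*

(ii) *Suppose that, for some $\tau>0$ and all large dyadic $T$, there is an operator $B_T$ such that, uniformly on $\mathcal F$,*
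$$\|(A_T-B_T)q\|\lesssim T^{-s-\tau},\qquad\|B_T\sqrt q\|_{(4)}\lesssim T^{\gamma+1/4-\tau}.\tag{5}$$
*Then $\mathcal R_n(\mathcal F,g)\lesssim n^{-\delta}\mathfrak r_n(s)$ for some $\delta>0$. The same is true if $B_T$ is computed from an independent pilot sample of size $n$, and (5) holds with probability $1-O(n^{-2})$ whenever $T^{2\gamma+5/4}\le n$.*

Part (i) is the upper bound of Butucea (2007) and Sacko (2024).

### 3.2. Lower bounds under a moment condition

**Proposition 3.3.** *Let $g\in\mathcal G(\gamma,p)$ and $\sigma\ge s$. Then $\mathcal R_n(\mathcal F,g)\gtrsim\mathfrak r_n(\sigma)$ in each of the following cases:*

(a) *$\mathcal F=W^s(L)$ and $\sigma>\gamma/(2p)$;*

(b) *$\mathcal F=W_H^s(L)$, $p>s$ and $\sigma>s\gamma/p$;*

(c) *$\mathcal F=W_H^s(L)$, $\sigma=s$, $\gamma<p<s$ and*
$$\frac{s-\gamma}{s-p}(2p-s)>2\gamma+\frac\gamma{2p}.\tag{6}$$

### 3.3. The critical moment

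Define $p_c$ by Table 1.

| | $1/2<s\le\gamma$ | $\gamma<s<\gamma+1/4$ |
|---|---|---|
| $W^s(L)$ | $\gamma/(2s)$ | $\gamma/(2s)$ |
| $W_H^s(L)$ | $\gamma$ | positive root of $2sp(2p-s-\gamma)=\gamma(s-p)$ |

Table 1. The critical order $p_c$.

The root in the table lies between $(s+\gamma)/2$ and $s$. Multiplying the difference of the two sides of (6) by $2p(s-p)$ gives $2sp(2p-s-\gamma)-\gamma(s-p)$. Hence, for $\gamma<p<s$, inequality (6) holds when $p$ is above this root and is strictly reversed when $p$ is below it.

**Theorem 3.4 (Critical moment).** *Let $\mathcal F$ be $W^s(L)$ or $W_H^s(L)$.*

(i) *If $p>p_c$, then every $g\in\mathcal G(\gamma,p)$ satisfies*
$$\mathcal R_n(\mathcal F,g)\asymp n^{-\frac{8s}{4s+4\gamma+1}}.$$

(ii) *If $0<p<p_c$, then there are $g\in\mathcal G(\gamma,p)$ and $\delta>0$ such that*
$$\mathcal R_n(\mathcal F,g)\lesssim n^{-\frac{8s}{4s+4\gamma+1}-\delta}.$$
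*Moreover, $\sup_t|g^*(t)/g_0^*(t)-1|$ can be taken arbitrarily small.*

For example, take $s=1$ and the Laplace order $\gamma=2$. The critical moment is the first one on the Sobolev ball and the second one on the Sobolev-Hermite ball.

The first two values of $p_c$ have a simple interpretation. At frequency $T$, the inverse of the noise can extend to the distance $r=T^{\gamma/p}$. A perturbation of norm $T^{-s}$ spread over that distance has mass $T^{-s}r^{1/2}$ and weighted norm $T^{-s}r^s$. These stay bounded when $p\ge\gamma/(2s)$ and $p\ge\gamma$, respectively. In the remaining case only a truncation of the noise can be inverted, and (6) says that the remainder cannot be detected.

**Theorem 3.5 (Exact exponent below the critical moment).** *Let $s\ge1$ and $\max\{s,4\gamma^2/(4\gamma+1)\}<p<\gamma$. Consider the noises satisfying (3) and $\mathbb P(|\varepsilon|>x)=O(x^{-p})$. All of them satisfy $\mathcal R_n(W_H^s(L),g)\gtrsim\mathfrak r_n(\sigma)$ for every $\sigma>s\gamma/p$. One of them satisfies*
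$$\mathcal R_n(W_H^s(L),g)\lesssim\mathfrak r_n(s\gamma/p)\qquad\text{and}\qquad\mathcal R_n(W^s(L),g)\asymp\mathfrak r_n(s).$$

## 4. Concluding remarks

Theorem 3.4 shows that the rate of Sacko's estimator is minimax on Sobolev-Hermite balls as soon as the noise has a moment of order larger than $p_c$, and that no moment of smaller order guarantees this. It does the same for Butucea's estimator on Sobolev balls.

Several points are not settled here:

- the boundary case $p=p_c$;
- the ranges $s\le1/2$ and $\gamma\le1$;
- the best exponent below $p_c$, outside the range of Theorem 3.5;
- adaptation to $s$ for the estimators of Theorem 3.4(ii).

## 5. Proofs

### 5.1. Proof of Lemma 3.1 and Proposition 3.2

The kernel $\langle A\delta_y,B\delta_{y'}\rangle$ has second moment $\|(A\sqrt q)^\top B\sqrt q\|_{HS}^2$. Its two conditional expectations are $A^\top Bq$ and $B^\top Aq$. Their norms in $\mathbb L^2(q)$ are at most $\|A\sqrt q\|_{op}\|Bq\|$ and $\|B\sqrt q\|_{op}\|Aq\|$. Hoeffding's decomposition and (A1) give the lemma.

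By (3) and (A2), $\|A_T\sqrt q\|_{op}\lesssim T^\gamma$ and $\|A_T\sqrt q\|_{(4)}\lesssim T^{\gamma+1/4}$. The standard deviation of $\hat\theta_T(A_T)$ is thus at most of order
$$n^{-1/2}T^{\gamma-s}+n^{-1}T^{2\gamma+1/2}.\tag{7}$$
Define $T_0$ by $n=T_0^{2s+2\gamma+1/2}$, so that $\mathfrak r_n(s)=T_0^{-4s}$. For $T\le T_0$, the first term of (7) is at most $T_0^{-2s-\min(1/4,\,\gamma+1/4-s)}$. The estimator $\sum_{T\le T_0}\hat\theta_T(A_T)$ therefore has bias and standard deviation $O(T_0^{-2s})$. This proves (i).

For (ii) we may assume $\tau\le1/4$. For a small $\delta_1>0$, take
$$\hat\theta=\sum_{T\le T_0^{1-\delta_1}}\hat\theta_T(A_T)+\sum_{T_0^{1-\delta_1}<T\le T_0^{1+\delta_1}}\hat\theta_T(B_T).$$
By (4) and (5), its bias is $O(T_0^{-2(1-\delta_1)(s+\tau)}+T_0^{-2(1+\delta_1)s})$. The first sum is controlled by (7). In the second sum, $\|B_Tq\|\lesssim T^{-s}$ and $\|B_T\sqrt q\|_{op}\le\|B_T\sqrt q\|_{(4)}$. Each of its terms thus has standard deviation at most of order
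$$n^{-1/2}T^{\gamma+1/4-\tau-s}+n^{-1}T^{2\gamma+1/2-\tau}\lesssim T_0^{-2s-\tau+O(\delta_1)}.$$
For small $\delta_1$, all these quantities are smaller than $T_0^{-2s}$ by a fixed power of $T_0$. There are $O(\log n)$ bands, so (ii) follows.

When $B_T$ is random, we argue conditionally on the pilot sample and project $\hat\theta$ on $[0,\sup_{\mathcal F}\theta]$. The exceptional events add $O(n^{-2}\log n)$ to the risk. Splitting the sample in two changes only the constants. ∎

### 5.2. Proof of Proposition 3.3

In this subsection $T=\lceil n^{2/(4\sigma+4\gamma+1)}\rceil$ is large and $r=T^{\gamma/p}$. In cases (a) and (b), put $R=\infty$. In case (c), put $R=T^a$, where (6) allows us to choose
$$1<a<\frac{s-\gamma}{s-p},\qquad a(2p-s)>2\gamma+\frac\gamma{2p}.\tag{8}$$
Let $g_\le=g\mathbf 1_{|x|\le R}$. Fix a smooth $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$.

Like Lounici and Nickl (2011), we use the Meyer wavelet $\psi$. It is a real Schwartz function with orthonormal integer translates and with spectrum in $\{2\le|t|\le9\}$ (Meyer (1992)). Put $\psi_T=T^{1/2}\psi(T\cdot)$ and define
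$$\Psi^*=\frac{T^{-\gamma}\psi_T^*}{g_\le^*},\qquad c_k=\sum_{l=0}^2T^{-l}\|\Psi^{(l)}\|_{\mathbb L^2[k-1,k+1]},\quad k\in\mathbb Z.$$

**5.2.1. Inversion of the noise.** The next proof follows the Neumann series argument for Wiener's lemma (Newman (1975)). For other quantitative forms of that lemma, see Nikolski (1999) and Baskakov and Krishtal (2014).

**Lemma 5.1.** *We have $|g_\le^*|\asymp T^{-\gamma}$ on $\{2T\le|t|\le9T\}$. For $u\ge0$ and $i\in\{1,2\}$, with the convention $\infty^0=1$,*
$$\big\|(\langle k/r\rangle^uc_k)_k\big\|_{\ell^i}\lesssim r^{1/i-1/2}(R/r)^{(u-p)_+}.$$

*Proof.* Let $2\beta>0$ be a lower bound for $T^\gamma|g^*|$ on the band, independent of $T$. Fix $M\ge1$ with $M^{-p}\mathbb E|\varepsilon|^p\le\beta/2$. For large $T$ we have $2Mr\le R$. Put
$$g_1=g\,\chi(\cdot/(Mr)),\qquad G_1=T^\gamma g_1^*,\qquad\nu=T^\gamma(g_\le-g_1)\ge0.$$
Since $r^p=T^\gamma$, Markov's inequality gives $|G_1|\ge\beta$ on the band, and
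$$\|\nu\|_1\le\beta/2,\qquad\int\langle x/r\rangle^u\nu(x)dx\lesssim(R/r)^{(u-p)_+}.$$
The function $g_1^*$ is the convolution of $g^*$ with $(2\pi)^{-1}Mr\chi^*(Mr\cdot)$. From (3) and $\langle t-t'\rangle^{-\gamma}\lesssim\langle t\rangle^{-\gamma}\langle t'\rangle^\gamma$, we get $|G_1^{(l)}|\lesssim r^l$ on the band for each $l\ge0$. As $T^\gamma g_\le^*=G_1+\nu^*$, the first assertion follows, and
$$\Psi=\sum_{j\ge0}(-\nu)^{\star j}\star\Phi_j,\qquad\Phi_j^*=\psi_T^*G_1^{-j-1}.$$
Leibniz's rule and Plancherel's identity give $\|\langle x/r\rangle^l\Phi_j\|\le C_l(j+1)^l\beta^{-j}$ for every integer $l\ge0$.

Let $\mathcal N(F)$ be the $\ell^i$ norm of the sequence $\langle k/r\rangle^u\|F\|_{\mathbb L^2[k-1,k+1]}$. Then
$$\mathcal N(F(\cdot-y))\lesssim\langle y/r\rangle^u\mathcal N(F),\qquad\mathcal N(F)\lesssim r^{1/i-1/2}\|\langle x/r\rangle^{u+1}F\|,$$
the second bound by the Cauchy-Schwarz inequality. For $j\ge1$ we also have
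$$\int\langle y/r\rangle^u\nu^{\star j}(y)dy\le j^{u+1}(\beta/2)^{j-1}\int\langle y/r\rangle^u\nu(y)dy.$$
The $j$-th term of the series for $\Psi$ thus has $\mathcal N$-norm at most $r^{1/i-1/2}(R/r)^{(u-p)_+}2^{-j}$ times a fixed polynomial in $j$. Summing bounds $\mathcal N(\Psi)$. The same argument, with $\psi'$ and $\psi''$ in place of $\psi$, applies to $\Psi'/T$ and $\Psi''/T^2$. ∎

**5.2.2. The alternatives.** For $\xi\in\mathbb R^T$, let $\mathcal S\xi=\sum_{j=1}^T\xi_j\Psi(\cdot-j/T)$. By orthonormality and Lemma 5.1, $\|\mathcal S\xi\|\asymp|\xi|$. Take $\xi$ uniform on $\{-1,1\}^T$ and put
$$h_\xi=\rho T^{-1/2}\mathcal S\xi,\qquad\rho=\rho_0T^{-\sigma},$$
where $\rho_0$ is a small constant. Then $\int h_\xi=0$, $\|h_\xi\|\asymp\rho$ and $\|\langle t\rangle^sh_\xi^*\|\lesssim\rho_0$.

Sobolev's inequality on intervals of length $1/T$ gives, for $x\in[k,k+1]$,
$$T^{-1}\sum_{j=1}^T\big(\Psi(x-j/T)^2+T^{-2}\Psi'(x-j/T)^2\big)\lesssim c_k^2.$$
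Fix a small $\delta>0$ and let $N=2/\delta$. The same inequality, followed by Khintchine's, gives
$$\mathbb E\sup_{[k,k+1]}|h_\xi|^N\lesssim T\int_k^{k+1}\mathbb E\big(|h_\xi|^N+|h_\xi'/T|^N\big)\lesssim T\rho^Nc_k^N.$$
Put $z_k=C\rho(T\langle k\rangle)^\delta c_k$ with $C$ large. By Markov's inequality and a union bound, the symmetric event
$$\Xi_0=\{|h_\xi|\le z_k\text{ on }[k,k+1]\text{ for all }k\}$$
has probability at least $1/2$. If $\delta$ is small enough, Lemma 5.1 and (8) yield

- in case (a), $\sum_kz_k\lesssim\rho T^\delta r^{1/2+\delta}\to0$;
- in case (b), $\|(\langle k\rangle^sz_k)\|_{\ell^2}\lesssim\rho T^\delta r^{s+\delta}\to0$;
- in case (c), $\|(\langle k\rangle^sz_k)\|_{\ell^2}\lesssim\rho T^{\gamma+\delta}R^{s+\delta-p}\to0$.

In case (c) we need extra mass to hide the part of the noise that was not inverted. For $l\ge0$, put
$$R_l=2^lR,\qquad g_{(l)}=g\mathbf 1_{R_l<|x|\le2R_l},\qquad c_{lk}=\|\Psi\star g_{(l)}\|_{\mathbb L^2[k-1,k+1]}.$$
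We have $\|g_{(l)}\|_1\lesssim R_l^{-p}$ and $\langle k/R\rangle^s\lesssim1+(r/R)^s\langle k/r\rangle^s$. Lemma 5.1 then gives
$$\Sigma_l:=\sum_k\langle k\rangle^sc_{lk}\lesssim R_l^{s-p}\sum_k\langle k/R\rangle^sc_k\lesssim R_l^{s-p}r^{1/2}.$$
Define $y_{lk}\ge0$ by $y_{lk}^2=R_l^{-2\delta}c_{lk}\langle k\rangle^{-s}/\Sigma_l$, omitting the indices with $c_{lk}=0$. Then
$$\sum_k\langle k\rangle^{2s}y_{lk}^2\le R_l^{-2\delta},\qquad\sum_k\frac{c_{lk}^2}{y_{lk}^2}=R_l^{2\delta}\Sigma_l^2.\tag{9}$$
Set $y_k=\sum_ly_{lk}$, so that $\|(\langle k\rangle^sy_k)\|_{\ell^2}\to0$. In cases (a) and (b), set $y_k=0$.

Choose $M_0\ge2$ with $\mathbb P(|\varepsilon|\le M_0-1)\ge1/2$, and let
$$F=\sum_k(z_k+y_k)\,\chi((\cdot-k)/M_0).$$
On $[k,k+1]$ we have $F\ge z_k$ and $F\star g\ge y_k/2$. Since $s>1/2$, the sum $\sum_k(z_k+y_k)$ tends to zero in all cases. Hence so do $\|F\|_1$ and $\|\langle t\rangle^sF^*\|$. In cases (b) and (c), $\|\langle x\rangle^sF\|\to0$ as well.

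Fix a density $f_\circ\gtrsim\langle x\rangle^{-s-2}$ that satisfies strictly the inequality defining $\mathcal F$. It is obtained by mixing a small multiple of $\langle x\rangle^{-s-2}$ with a wide Gaussian density for $W^s(L)$, or with the standard one for $W_H^s(L)$. Put
$$f_0=(1-\|F\|_1)f_\circ+F.$$
On $\Xi_0$ we have $|h_\xi|\le F$. By (2), for small $\rho_0$ and large $n$, the functions $f_0$ and $f_0+h_\xi$, $\xi\in\Xi_0$, are densities in $\mathcal F$.

By symmetry, $\Xi=\Xi_0\cap\{\langle f_0,h_\xi\rangle\ge0\}$ has probability at least $1/4$. On $\Xi$,
$$\theta(f_0+h_\xi)-\theta(f_0)\ge\|h_\xi\|^2\ge\Delta,\qquad\text{with }\Delta\asymp\rho^2.\tag{10}$$

**5.2.3. The $\chi^2$ bound.** We use the mixture method of Ingster (see Ingster and Suslina (2003)). Let $q_0=f_0\star g$, so that $q_0\gtrsim\langle x\rangle^{-s-2}$. Define $\mathcal V\xi=q_0^{-1/2}\,(\mathcal S\xi\star g)$. We claim that
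$$\|\mathcal V\|_{(4)}\lesssim T^{1/4-\gamma}.\tag{11}$$
The contribution of $g_\le$ to $\mathcal V\xi$ is $T^{-\gamma}q_0^{-1/2}\sum_j\xi_j\psi_T(\cdot-j/T)$. As $\sum_j|\psi(Tx-j)|$ is bounded, its squared norm is at most of order
$$T^{-2\gamma}\sum_j\xi_j^2\int T|\psi(Tx-j)|\langle x\rangle^{s+2}dx\lesssim T^{-2\gamma}|\xi|^2.$$
This operator has rank at most $T$, so it satisfies (11). That settles cases (a) and (b).

In case (c), let $\mathcal S_l\xi=\mathcal S\xi\star g_{(l)}$. Since $q_0\ge y_{lk}/2$ on $[k,k+1]$, (9) gives
$$\|q_0^{-1/2}\mathcal S_l\|_{(4)}^2\le\|\mathcal S_l\|_{op}\|q_0^{-1}\mathcal S_l\|_{HS}\lesssim R_l^{-p}\,T^{1/2}R_l^\delta\Sigma_l\lesssim T^{1/2}r^{1/2}R_l^{s-2p+\delta}.$$
For small $\delta$, the square roots of these bounds form a convergent geometric series. By (8) its sum is $O(T^{1/4-\gamma})$. This proves (11).

The matrix $\Theta=n\rho^2T^{-1}\mathcal V^\top\mathcal V$ therefore satisfies $\|\Theta\|_{HS}\lesssim\rho_0^2$. We take $\rho_0$ so small that $\|\Theta\|_{HS}\le1/2$.

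Let $\mathbb P_0$ be the law of the sample under $f_0$. Let $\mathbb P_1$ be the mixture of its laws under $f_0+h_\xi$, with $\xi$ uniform on $\Xi$. For an independent copy $\xi'$ of $\xi$, (A3) gives
$$\mathbb E_0\Big[\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2\Big]=\mathbb E\Big[\Big(1+\frac{\xi^\top\Theta\xi'}n\Big)^n\,\Big|\,\xi,\xi'\in\Xi\Big]\le16\,\mathbb E\,e^{\xi^\top\Theta\xi'}\le32.$$
For any estimator $\hat\theta$, the event $\mathcal A=\{\hat\theta\ge\theta(f_0)+\Delta/2\}$ thus satisfies $\mathbb P_1(\mathcal A)^2\le32\,\mathbb P_0(\mathcal A)$. So either $\mathbb P_0(\mathcal A)\ge1/128$ or $\mathbb P_1(\mathcal A^c)\ge1/2$. By (10), the maximal risk is at least $\Delta^2/512\asymp\mathfrak r_n(\sigma)$. ∎

### 5.3. Construction of the noises

From now on $T$ is dyadic and $0<p<\gamma+1$. We add to $g_0$ one or both of two families of small components, called spikes and chirps. Each frequency $T$ carries an integer $K=K_T\lesssim T^{1/2}$, with $K=1$ when there are no chirps. The constant $\eta\in(0,1/4]$ will be small.

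Call a symbol $\lambda$ *tame of size $M$* if it is supported in $\{T/2\le|t|\le4T\}$ and $|\lambda^{(l)}|\lesssim M(K/T)^l$ for every $l\ge0$. Integration by parts then gives
$$|\check\lambda(x)|\lesssim MT\langle Tx/K\rangle^{-N}\qquad\text{for every }N.\tag{12}$$
A quantity is *negligible* if it is $O(T^{-N})$ for every $N$. All our sizes are powers of $T$ up to constants, so $\int_{|x|\ge1}\check\lambda^2$ is always negligible.

**5.3.1. Spikes.** Fix an even Schwartz density $\phi$ such that $\phi^*$ has compact support and $\phi^*\ge1/2$ on $[-4,4]$. Given $a>1$ with $ap\ge\gamma$, put
$$R=T^a,\qquad m=\eta R^{-p},\qquad\beta_T(x)=mT\phi(T(x-R)).$$
Summing geometric series, we get
$$\sum_T|\beta_T^*(t)|\le C\eta\langle t\rangle^{-ap},\qquad\sum_T\int_{|y|\ge x}\beta_T(y)dy\lesssim x^{-p},\tag{13}$$
where $C$ does not depend on $\eta$.

**5.3.2. Chirps.** Given $0<b<\gamma/p$, fix $p_1\in(p,\gamma+1)$ with $bp_1<\gamma$. For a large integer $d$, put $K=\lceil T^{b/d}\rceil$ and $r=2K^{d+1}$. Then $K^d\asymp T^b$. Any power of $K$ whose exponent does not depend on $d$ is an arbitrarily small power of $T$ when $d$ is large.

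Let $P$ be the $2\pi$-periodic function equal to $\exp(iKt|t|/\pi)$ on $[-\pi,\pi]$. Unimodular functions of this kind are classical examples with large Wiener norm (Kahane (1970)). Let $P_0$ be the partial Fourier sum of $P$ over the frequencies $|z|\le K^2$. Define real measures $v$ and $w$ on $\mathbb Z\cap[-r,r]$ by
$$v^*(t)=\frac1d\sum_{j=1}^dP_0(K^{j-1}t),\qquad w^*(t)=\prod_{j=1}^d\overline{P_0(K^{j-1}t)}.$$
The next lemma says that $v$ has small total variation, while the inverse of $1-\eta v^*$ contains a fixed multiple of the widely spread $\overline{w^*}$.

**Lemma 5.2.** *For large $K$ we have $\|v^*\|_\infty\le2$, $\|w^*\|_\infty\le2$, $|v|(\mathbb Z)\lesssim K^{1/2}$ and $\max_z|w(\{z\})|\lesssim K^{-d/2}$. With $\alpha=\eta^dd!/d^d$, we have uniformly on $\mathbb R$*
$$\frac{w^*}{1-\eta v^*}=\alpha+\Omega+O(1/K),$$
*where $\Omega$ is $2\pi$-periodic, $\|\Omega\|_\infty\lesssim1$, and all Fourier coefficients of $\Omega$ are $O(K^{-1/2})$.*

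*Proof.* For a periodic $F$ with Fourier coefficients $F_z$, put $[F]=\max_l\sum_{z\equiv l\bmod K}|F_z|$.

Let $k\ne0$ be an integer. By (A4), $|(P^k)_z|\lesssim(|k|K)^{-1/2}$. If $|z|\ge4|k|K$, the phase $kKt|t|/\pi-zt$ has derivative at least $|z|/2$ in modulus. One integration by parts, whose boundary terms cancel, then gives $|(P^k)_z|\lesssim|k|K/z^2$. Consequently,
$$[P^k]\lesssim|k|K^{-1/2},\qquad\sum_z|P_z|\lesssim K^{1/2},\qquad\|P-P_0\|_\infty\lesssim1/K.$$

The Fourier coefficients of $\prod_jF_j(K^{j-1}t)$ are bounded by $\prod_j[F_j]$. Indeed, $z=z_1+Kz_2+\dots+K^{d-1}z_d$ determines $z_1$ modulo $K$, and induction on $d$ applies. The bounds on $v$ and $w$ follow.

Replacing $P_0$ by $P$ changes $w^*/(1-\eta v^*)$ by $O(1/K)$. Since $\overline P=P^{-1}$, the quotient then equals
$$\sum_{l\ge0}\Big(\frac\eta d\Big)^l\sum_{k_1+\dots+k_d=l}\binom l{k_1,\dots,k_d}\prod_{j=1}^dP^{k_j-1}(K^{j-1}t).$$
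The term $k_1=\dots=k_d=1$ equals $\alpha$. Every other product has Fourier coefficients $O((l+1)^dK^{-1/2})$, and the weights of order $l$ add up to $\eta^l$. Let $\Omega$ be the sum of these other terms. ∎

Let $\omega$ be an even tame symbol of size $1$, with $0\le\omega\le\mathbf 1_{J_T}$, that equals $1$ on $J_T$ outside a set of measure $O(T/K)$.

Fix an even density $\zeta\asymp\langle x\rangle^{-\gamma-2}$ with spectrum in $[-1,1]$. One is obtained by convolving $\langle x\rangle^{-\gamma-2}$ with a dilate of $\phi$. Write $\zeta_y=y\zeta(y\cdot)$ and $c_\gamma=1+2/(\gamma-1)$. Define $\nu_T$ and $\mu_T$ by
$$\nu_T^*=-\eta\,\omega v^*g_0^*,\qquad\mu_T=C_1T^{-\gamma}K^{c_\gamma}\,|v|\star\zeta_{T/K^{c_\gamma}}.$$
The symbol $\omega g_0^*$ is tame of size $T^{-\gamma}$. By (12), $|\nu_T|\le\mu_T$ for a suitable constant $C_1$. The *chirp* $\mu_T+\nu_T$ is therefore nonnegative.

The mass of $\mu_T$ is $O(T^{-\gamma}K^{c_\gamma+1/2})$, and its spectrum lies in $|t|\le T/K^{c_\gamma}$. For large $d$, this gives
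$$|\mu_T^*|/g_0^*\lesssim K^{1/2-c_\gamma(\gamma-1)}\le1/K,\qquad\sum_T\int|x|^{p_1}\mu_T\lesssim\sum_TT^{-\gamma}K^{c_\gamma+1/2}r^{p_1}<\infty.\tag{14}$$

**5.3.3. The noise.** For a large $T_*$, let
$$g=Z^{-1}\Big(g_0+\sum_{T\ge T_*}\beta_T+\sum_{T\ge T_*}(\mu_T+\nu_T)\Big),\qquad G=Zg^*/g_0^*.\tag{15}$$
One of the two sums may be omitted, and $Z=G(0)$ makes $g$ a density. By (13) and (14), $\|G-1\|_\infty$ is as small as we wish when $\eta$ is small and $T_*$ is large. The same then holds for $\|g^*/g_0^*-1\|_\infty$, so (3) is satisfied.

We also have $\mathbb P(|\varepsilon|>x)\lesssim x^{-p}$. For $f\in W_H^s(L)$, it follows that
$$\|q\mathbf 1_{|y|\ge x}\|\le\|f\mathbf 1_{|y|\ge x/2}\|+\|f\|\,\mathbb P(|\varepsilon|\ge x/2)\lesssim x^{-s}+x^{-p}.\tag{16}$$

When both families are present, we shall have $ap>\gamma$ and take $b/d\le ap-\gamma$. The function $\mu_{T'}^*$ vanishes on $J_T$ unless $T'>T$. So whenever chirps are present, (13) and (14) give
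$$G=1-\eta\,\omega v^*+O(1/K)\qquad\text{on }J_T.\tag{17}$$

### 5.4. Two auxiliary operators

The first operator reads $f$ from the observations that fall near a spike. For a tame symbol $\psi$ of size $1$, put $\widetilde A=(Z\psi/\beta_T^*)(D)$. Then $\widetilde Au=(\check\ell\star u)(\cdot+R)$, where $\ell=Z\psi/(m\phi^*(\cdot/T))$ is tame of size $1/m$.

**Lemma 5.3.** *Suppose that spikes are present and $f\in W_H^s(L)$. Then*
$$\|\widetilde Aq-\psi(D)f\|_{\mathbb L^2[-R/8,R/8]}\lesssim R^p\big(K^{c_\gamma+2}T^{-\gamma}R^{-s}+T^{-s}R^{-p_1}\big).$$
*If there are no chirps, this holds with $K=1$ and any $p_1$.*

*Proof.* Let $u=m\check\ell\star f$. Then $\|u\|\lesssim T^{-s}$, and (12) gives $\|\langle x\rangle^su\|\lesssim K$. The spike $\beta_T$ contributes exactly $\psi(D)f$ to $\widetilde Aq$. It remains to bound $m^{-1}u\star(Zg-\beta_T)$ on $I=[7R/8,9R/8]$.

The symbol $m\ell g_0^*$ is tame of size $T^{-\gamma}$. Hence $\|u\star g_0\|_{\mathbb L^2(I)}\lesssim KT^{-\gamma}R^{-s}$.

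For a small constant $c$, the components of (15) with index $T'\le cT$ have spectrum disjoint from that of $u$. The other components, except $\beta_T$, add up to a nonnegative function of mass $O(T^{-\gamma}K^{c_\gamma+1})$. We split this function at the interval $[3R/4,5R/4]$.

The outer part acts on $I$ only through $u\mathbf 1_{|x|\ge R/8}$, whose norm is $O(KR^{-s})$. The inner part has mass $O(R^{-p_1})$. This follows from (14) for the chirps, and from the fact that the other spikes are centred outside $(R/2,2R)$. Young's inequality, applied to each part, ends the proof. ∎

The second operator uses Lemma 5.2 to reconstruct the high frequencies of $q$ on a set $S$ from many distant locations. Put
$$Q_S=\alpha^{-1}(1/G)(D)\,\mathbf 1_S\,w^*(D),\qquad A^S=A_T-Q_S\,\omega(D)A_T.$$
Then $\|Q_S\|_{op}\lesssim1$ and $(A_T-A^S)q=Q_S\,\omega(D)f$.

**Lemma 5.4.** *Suppose that chirps are present. Let $E$ be a union of $O(K^{1/2})$ cells, let $S\subset E$, and put $E'=\{y:\operatorname{dist}(y,E^c)<1\}$. If $|E\setminus S|\lesssim K^{-1/2}$ and $\int_{E'}q^2\lesssim K^{-1/4}$, then*
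$$\|A^S\sqrt q\|_{(4)}\lesssim T^{\gamma+1/4}K^{-1/16}.$$

*Proof.* The symbol $\lambda=Z\omega/g_0^*$ is tame of size $T^\gamma$, and $\omega(D)A_T=(\lambda/G)(D)$. Hence
$$A^S=(1-\omega)(D)A_T+(1/G)(D)\Big[\mathbf 1_{S^c}\lambda(D)-\alpha^{-1}\mathbf 1_S\big((w^*/G-\alpha)\lambda\big)(D)\Big].$$
We split
$$\mathbf 1_{S^c}\lambda(D)=\mathbf 1_{E^c}\lambda(D)\mathbf 1_{E'}+\mathbf 1_{E^c}\lambda(D)\mathbf 1_{(E')^c}+\mathbf 1_{E\setminus S}\lambda(D),$$
and multiply every term on the right by $\sqrt q$. By (A2),
$$\|\mathbf 1_{E^c}\lambda(D)\mathbf 1_{E'}\sqrt q\|_{(4)}^4\lesssim T^{4\gamma+1}K^{-1/4}.$$
The four remaining terms have operator norm $O(T^\gamma)$. By (A1), it is enough to show that their squared Hilbert-Schmidt norms are $O(T^{2\gamma+1}K^{-1/2})$.

- For $(1-\omega)(D)A_T\sqrt q$, the symbol is supported on a set of measure $O(T/K)$. By (A2), the squared norm is $O(T^{2\gamma+1}/K)$.
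- For $\mathbf 1_{E^c}\lambda(D)\mathbf 1_{(E')^c}\sqrt q$, it is at most $\int_{|x|\ge1}\check\lambda^2$, which is negligible.
- For $\mathbf 1_{E\setminus S}\lambda(D)\sqrt q$, it is at most $\|q\|_\infty|E\setminus S|\,\|\lambda\|^2$.
- For the last term, (17) and Lemma 5.2 give $(w^*/G-\alpha)\lambda=\Omega\lambda+\lambda_1$ with $\|\lambda_1\|^2\lesssim T^{2\gamma+1}/K$. The part $\lambda_1$ is handled by (A2). The kernel of $\Omega\lambda$ is $\sum_z\Omega_z\check\lambda(\cdot-z)$. On any unit interval $I$, its norm is at most
$$\max_z|\Omega_z|\sum_z\|\check\lambda\|_{\mathbb L^2(I-z)}\lesssim K^{-1/2}T^{\gamma+1/2}.$$
Since $\int q=1$, we get $\|\mathbf 1_E(\Omega\lambda)(D)\sqrt q\|_{HS}^2\lesssim|E|K^{-1}T^{2\gamma+1}$. ∎

### 5.5. Proof of Theorem 3.4

Part (i) follows from Proposition 3.2(i) and from Proposition 3.3 with $\sigma=s$. We use case (a) for $W^s(L)$, and case (b) for $W_H^s(L)$ when $s\le\gamma$. When $s>\gamma$, we decrease $p$ if necessary so that $p_c<p<s$, and use case (c).

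For (ii), note that the noise (15) has all moments of order less than $p$. It is thus enough to verify (5) for $p<p_c$ arbitrarily close to $p_c$.

**5.5.1. The Sobolev ball.** Here $p<\gamma/(2s)$. We use chirps only, with $2s<b<\gamma/p$.

By (12), $|\check\omega|\lesssim K\zeta_{T/K}$. Since $f\ge0$, Lemma 5.2 gives
$$|w^*(D)\omega(D)f|\lesssim K^{1-d/2}H,\qquad H=(\zeta_{T/K}\star f)^{\rm per}.\tag{18}$$
The function $H$ is nonnegative and has integral $1$ on $[0,1]$. Its Fourier expansion is
$$H(x)=\sum_{|l|\le T}f^*(2\pi l)\,\zeta^*(2\pi lK/T)\,e^{-2\pi ilx}.$$
Define $\hat H$ by replacing $f^*$ with $\hat q^*/g^*$, where $\hat q^*$ is the empirical characteristic function of the pilot sample.

Call a cell *heavy* if it contains a fraction at least $K^{-1/2}$ of the pilot sample. Let $E$ be the union of the heavy cells and their neighbours, so that $|E|\le3K^{1/2}$. Take
$$S=E\cap\{|\hat H|\le K\},\qquad B_T=A^S.$$
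The resulting estimator is not quadratic. Cai and Low (2005) showed that such estimators help under $\ell^p$ constraints with $p<2$; here the relevant constraint is $\|f\|_1=1$.

Let $T^{2\gamma+5/4}\le n$. By the inequalities of Hoeffding and of Dvoretzky, Kiefer and Wolfowitz, the following holds with probability $1-O(n^{-2})$. All the values $\hat q^*(2\pi l)$, $|l|\le T$, and all the cell frequencies lie within $n^{-1/2}\log n$ of their means. We work on this event, with $n$ large. Then
$$\|\hat H-H\|_{\mathbb L^2[0,1]}^2\le CT^{2\gamma+1}n^{-1}\log^2n\le1.$$
Hence $\int_0^1|\hat H|\le2$, and
$$|E\setminus S|\le2|E|/K,\qquad\|\mathbf 1_SH\|\le|E|^{1/2}(K+1).$$

Every cell that is not heavy has $q$-mass at most $2K^{-1/2}$. The density $q$ is uniformly Lipschitz, because $\int|tq^*(t)|dt\lesssim\|f^*\|_1$. So $q\lesssim K^{-1/4}$ on these cells. They cover $E'$, and therefore $\int_{E'}q^2\lesssim K^{-1/4}$. Lemma 5.4 now gives the second bound in (5).

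By (18),
$$\|(A_T-B_T)q\|\lesssim K^{1-d/2}\|\mathbf 1_SH\|\lesssim K^{3-d/2}\asymp T^{-b/2+3b/d}.$$
Since $b>2s$, this is the first bound in (5) once $d$ is large.

**5.5.2. The Sobolev-Hermite ball, $s\le\gamma$.** Here $p<\gamma$. We use spikes only, with $a=\gamma/p$. Let $\psi$ be a tame symbol of size $1$ that equals $1$ on $J_T$, and put
$$B_T=\mathbf 1_{J_T}(D)\,\mathbf 1_{[-R/8,R/8]}\,\widetilde A.$$
We have $A_Tq=\mathbf 1_{J_T}(D)\psi(D)f$ and $\|\langle x\rangle^s\psi(D)f\|\lesssim1$. As $R^p=T^\gamma$, Lemma 5.3 with a large $p_1$ gives $\|(A_T-B_T)q\|\lesssim R^{-s}$.

The operator $B_T\mathbf 1_{|y|<R/2}\sqrt q$ has negligible Hilbert-Schmidt norm. We bound the rest of $B_T\sqrt q$ by (A2) and (16). With $\sigma=s\gamma/p>s$, we obtain
$$\|(A_T-B_T)q\|\lesssim T^{-\sigma},\qquad\|B_T\sqrt q\|_{(4)}\lesssim T^{\gamma+1/4-\min(\sigma,\gamma)/2},\qquad\|B_T\sqrt q\|_{op}\lesssim T^\gamma.\tag{19}$$
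This implies (5).

**5.5.3. The Sobolev-Hermite ball, $s>\gamma$.** Here we take $\gamma<p<p_c$ and use both families.

Put $a_0=(s-\gamma)/(s-p)>1$. As (6) is reversed, $a_0(2p-s)<2\gamma+\gamma/(2p)$. Since $s-\gamma<1/4<\gamma/(2p)$, we also have
$$a_0p=a_0(2p-s)+s-\gamma<2\gamma+\gamma/p.$$
We can therefore choose $a>a_0$ and $b<\gamma/p$ such that
$$a(2p-s)<2\gamma+b/2,\qquad ap<2\gamma+b.\tag{20}$$
Note that $ap>\gamma$ and $b<1<a$. For large $d$ we thus have $r=o(R)$. Take $\psi=\omega$, $E=[-\lceil K^{1/2}\rceil,\lceil K^{1/2}\rceil)$ and
$$B_T=A^E+Q_E\widetilde A.$$

We have $(A_T-B_T)q=Q_E(\omega(D)f-\widetilde Aq)$, and $Q_E$ uses only the values of its argument on $[-2r,2r]$. Lemma 5.3 gives
$$\|(A_T-B_T)q\|\lesssim K^{c_\gamma+2}T^{-\gamma-a(s-p)}+T^{-s-a(p_1-p)}.$$
Since $a>a_0$, we have $\gamma+a(s-p)>s$. The first bound in (5) follows for large $d$.

By (16), Lemma 5.4 applies to $A^E$. It remains to bound $\|\mathbf 1_Ew^*(D)\widetilde A\sqrt q\|_{(4)}$.

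Let $q_1=q\mathbf 1_{|y-R|\le3r}$. Replacing $q$ by $q_1$ changes this operator by one of negligible Hilbert-Schmidt norm. By (12) and Lemma 5.2, the kernel of the new operator is bounded in modulus by
$$CR^pK^{1-d/2}\,\mathbf 1_E(x)\,\kappa(x+R-y)\sqrt{q_1(y)},\qquad\kappa=(\zeta_{T/K})^{\rm per}.$$
Restrict $x$ to one cell. The operator with kernel $\kappa(x+R-y)\sqrt{q_1(y)}$ then satisfies
$$\|\cdot\|_{(4)}^4=\int_0^1\!\!\int_0^1(\kappa\star\kappa)^2(y-y')\,q_1^{\rm per}(y)\,q_1^{\rm per}(y')\,dy\,dy'\lesssim T\|q_1^{\rm per}\|_{\mathbb L^2[0,1]}^2,$$
where the convolution is taken on $\mathbb R/\mathbb Z$. Moreover,
$$q_1\le\mathbf 1_{|y-R|\le3r}\cdot\big((f\mathbf 1_{|x|\ge R/4})\star g\big)+f\star(g\mathbf 1_{|x|\ge R/4}).$$
The first term has norm $O(R^{-s})$ and meets $O(r)$ cells. The periodization of the second is an average of translates of $f^{\rm per}$, with total weight $O(R^{-p})$. Hence
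$$\|q_1^{\rm per}\|_{\mathbb L^2[0,1]}\lesssim r^{1/2}R^{-s}+R^{-p}.$$
Adding up the $O(K^{1/2})$ cells of $E$, we find
$$\|Q_E\widetilde A\sqrt q\|_{(4)}^2\lesssim K^{3-d}R^{2p}T^{1/2}(r^{1/2}R^{-s}+R^{-p})\lesssim K^4T^{1/2}\big(T^{a(2p-s)-b/2}+T^{ap-b}\big).$$
By (20), for large $d$ this is $O(T^{2\gamma+1/2-2\tau})$ with some $\tau>0$. So (5) holds, and the theorem is proved. ∎

### 5.6. Proof of Theorem 3.5

The noises in question belong to $\mathcal G(\gamma,p')$ for every $p'<p$. The lower bound on $W_H^s(L)$ is then Proposition 3.3(b). The rate on $W^s(L)$ follows from Theorem 3.4(i), because $p>\gamma/2\ge\gamma/(2s)$.

For the upper bound, take the noise and the operators of Section 5.5.2. Here $\sigma=s\gamma/p$ lies in $(1,\gamma)$. Define $T_1$ and $T_2$ by
$$n=T_1^{2\sigma+2\gamma+1/2},\qquad T_2=T_1^{\gamma/p}.$$
Then $\mathfrak r_n(\sigma)^{1/2}=T_1^{-2\sigma}=T_2^{-2s}$. The condition $p>4\gamma^2/(4\gamma+1)$ gives $n\ge T_2^{2s+2\gamma}$.

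Use $\hat\theta_T(A_T)$ for $T\le T_1$ and $\hat\theta_T(B_T)$ for $T_1<T\le T_2$. By (4) and (19), the bias of the sum is $O(T_2^{-2s})$. By Lemma 3.1, (7) and (19), its standard deviation is at most of order
$$n^{-1/2}T_2^{\gamma-s}+n^{-1}T_1^{2\gamma+1/2}+n^{-1}T_2^{2\gamma+1/2-\sigma/2}\lesssim T_2^{-2s}.\qquad∎$$

## Appendix A. Standard inequalities

**A.1. Schatten norms** (Simon (2005), Chapters 2 and 4). The quantity $\|\cdot\|_{(4)}$ is a norm, and $\|MA\|_{(4)}\le\|M\|_{op}\|A\|_{(4)}$. It does not decrease when a kernel is replaced by a pointwise bound on its modulus. Moreover,
$$\|A\|_{op}^2\le\|A\|_{(4)}^2\le\|A\|_{op}\|A\|_{HS},\qquad\|A^\top B\|_{HS}\le\|A\|_{(4)}\|B\|_{(4)}.\tag{A1}$$
If $u$ acts by multiplication, then
$$\|\lambda(D)u\|_{HS}^2=\frac{\|\lambda\|^2\|u\|^2}{2\pi},\qquad\|\lambda(D)u\|_{(4)}^4\le\frac{\|\lambda\|_4^4\|u\|_4^4}{2\pi}.\tag{A2}$$
The last bound is the Kato-Seiler-Simon inequality.

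**A.2. Rademacher chaos.** Let $\xi$ and $\xi'$ be independent Rademacher vectors, and let $\Theta$ be symmetric with $\|\Theta\|_{HS}\le1/2$. Then
$$\mathbb E\,e^{\xi^\top\Theta\xi'}\le\det(I-\Theta^2)^{-1/2}\le2.\tag{A3}$$
Indeed, $\cosh x\le e^{x^2/2}$ allows us to replace $\xi'$, and then $\xi$, by standard Gaussian vectors.

**A.3. Van der Corput's lemma** (Stein (1993), Chapter VIII). If $\Phi$ is real and $C^2$ with $|\Phi''|\ge M$ on an interval $I$, then
$$\Big|\int_Ie^{i\Phi}\Big|\le8M^{-1/2}.\tag{A4}$$
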